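# The price of the covariance kernel in the randomized singular value decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized singular value decomposition (SVD) approximates a Hilbert–Schmidt operator from products with functions drawn from a Gaussian process. Its error bounds grow with a factor $\chi_k$ that measures how poorly the covariance kernel covers the $k$ dominant right singular functions. We determine how much of this dependence is unavoidable, for operators of norm at most one and up to an arbitrarily small additive tolerance. If products are exact and some positive lower bound on the coverage is known, two additional products remove the kernel from the error bound. If products carry adversarial errors, however small, the kernel has a definite price. For every trace-class kernel of rank at least $k$, rank $k$ approximation to a fixed relative accuracy of all operators with $\chi_k\le e^L$ takes $(1+o(1))\,kL/\log L$ products as $L\to\infty$. The optimal number of rounds is $\Theta(L/\log(2+L/k))$. The optimal number of products is attained by a greedy Lanczos method, whose excess error decays at a nearly factorial rate from any starting block that is nondegenerate on the dominant subspace, with no singular value gap.

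## 1 Introduction

Approximating an operator from its action on a few inputs is a basic task in numerical linear algebra and operator learning. For a matrix, the randomized SVD comes within a constant factor of the best rank $k$ error using $O(k)$ standard Gaussian vectors (Halko et al., 2011). An infinite-dimensional Hilbert space has no standard Gaussian vector. Boullé & Townsend (2022; 2023) therefore draw the inputs from a Gaussian process (GP). Their bounds deteriorate when the covariance kernel gives little weight to the dominant singular functions, which leads them to recommend kernels with very slowly decaying eigenvalues.

These bounds describe one algorithm. They leave open whether the dependence on the kernel belongs to the algorithm or to the problem. We answer two versions of this question.

**Question 1.** Can one recover the matrix guarantee, with essentially the same number of products, for an operator that the kernel covers poorly?

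**Question 2.** If products are available only to finite precision, how many does the best algorithm need?

**Contributions.** Our results are as follows.

1. With exact products, the answer to Question 1 is yes, up to any additive tolerance. One needs an upper bound on the norm of the operator and any positive lower bound on the coverage. The overhead is two products (Theorem 2).
2. We introduce a greedy Lanczos method. In $q$ cycles it multiplies the excess term in the structural bound for the randomized SVD by $(C\log^2q/q)^{2q}$ (Theorem 3). The bound is deterministic and $C$ is an absolute constant.
3. For adversarial errors and fixed relative accuracy, we answer Question 2 with the sharp leading constant as the coverage deteriorates, uniformly in the rank and the kernel. We also find the order of the optimal number of rounds (Theorem 4). The lower bounds apply to all adaptive randomized algorithms.

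## 2 Background: The randomized SVD with GP inputs

Let $H$ be a real, separable, infinite-dimensional Hilbert space, and let $A=\sum_j\sigma_ju_jv_j^*$ be a Hilbert–Schmidt (HS) operator on $H$. We write $\|\cdot\|_F$ for the HS norm, $\|\cdot\|$ for vector and operator norms, $P_S$ for the orthogonal projection onto $S$, and $[A]_k$ for a best rank $k$ approximation. Split the SVD after $k$ terms as $A=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*$, and put $T_k=T_k(A)=\sum_{j>k}\sigma_j^2$.

Let $\Omega$ be a quasimatrix with $b$ columns such that $\Omega_1=V_1^*\Omega$ has rank $k$. Then
$$Y:=A\Omega\Omega_1^\dagger=U_1\Sigma_1+E,\qquad E=U_2\Sigma_2V_2^*\Omega\Omega_1^\dagger,\qquad w:=\|E\|_F^2. \tag{1}$$
The structural bound of Halko et al. (2011) reads
$$\|A-P_{\operatorname{range}Y}A\|_F^2\le\|A-YV_1^*\|_F^2=T_k+w. \tag{2}$$

Let $K$ be a trace-class covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_k>0$. If $K_1=V_1^*KV_1$ is invertible, define
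$$\chi_k=\|K_1^{-1}\|\operatorname{Tr}(\Sigma_2^2V_2^*KV_2)/T_k,$$
with $\chi_k=0$ when $T_k=0$. The quality factors of Boullé & Townsend (2022) satisfy $\beta_k/\gamma_k\le\chi_k\le k\beta_k/\gamma_k$. Their bound was sharpened as follows.

**Theorem 1** (Persson et al., 2024, Rem. 2.4). *If $\Omega$ has $k+p$ independent columns from $\mathcal{GP}(0,K)$, with $p\ge2$, and $Q$ is an orthonormal basis for the range of $A\Omega$, then*
$$\mathbb E\|A-QQ^*A\|_F^2\le\Big(1+\Big(1+\frac{k}{p-1}\Big)\chi_k\Big)T_k.$$

Kressner et al. (2025) avoid the kernel by sampling outputs directly from $\mathcal N(0,AA^*)$. They approximate this idealized method by a discretization whose size is chosen heuristically. Lynch-Davies & Webb (2026) use sketches that lie outside the Hilbert space. In this paper every input belongs to $H$.

Iteration also weakens the dependence on the kernel. Gap-free analyses of subspace iteration and block Krylov methods depend logarithmically on the quality of the starting block (Musco & Musco, 2015; Tropp & Webber, 2023; Chen et al., 2025). At fixed accuracy, this approach gives $O(k\log\chi_k)$ products for large $\chi_k$ (see Lemma 9). Lower bounds for matrices are known in terms of the dimension, gap, rank and accuracy (Simchowitz et al., 2018; Bakshi & Narayanan, 2023; Zhang et al., 2026). They concern a setting in which standard Gaussian inputs are available.

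## 3 Exact products: Removing the covariance kernel

Fix an orthonormal basis $(e_j)$ of $H$, such as weighted Jacobi polynomials, and let $\Pi_n$ project onto its first $n$ elements. Standard Gaussian inputs exist in the range of $\Pi_n$. The difficulty is to choose $n$, since the dominant singular functions may have almost all their mass at arbitrarily high indices.

> **Algorithm 1** Choice of the resolution from two products
>
> **Input:** $A$, $K$, $k$, and $\gamma,\tau,\varphi\in(0,1)$
> 1. Set $\xi=\tau\sqrt{\gamma/k}/6$ and $q=\lceil\xi^{-2}\rceil$. Choose $n_0\ge1$ with $\|K-\Pi_{n_0}K\Pi_{n_0}\|\le\gamma\lambda_1/2$.
> 2. Draw $\omega=\sum_jg_je_j/j$ with independent $g_j\sim\mathcal N(0,1)$. Compute $A\omega$ and $A^*\omega$.
> 3. Let $\nu(n)$ be the least $m\ge n$ for which $\|(I-\Pi_m)A\omega\|$ and $\|(I-\Pi_m)A^*\omega\|$ are at most $\varphi\xi/(6n^3)$.
> 4. Set $n_i=\nu(n_{i-1})$ for $1\le i\le q$, and return $n=n_q$.

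**Theorem 2.** *Suppose that $\|A\|_F\le1$ and $K_1\succeq\gamma\lambda_1I$. With probability at least $1-\varphi$, Algorithm 1 with exact products returns $n$ such that*
$$\|A(I-\Pi_n)\|_F^2+T_k(A\Pi_n)\le T_k+\tau. \tag{3}$$
*For any such $n$ and $p\ge2$, the randomized SVD with $k+p$ standard Gaussian inputs in the range of $\Pi_n$ satisfies*
$$\mathbb E\|A-QQ^*A\|_F^2\le\Big(1+\frac{k}{p-1}\Big)(T_k+\tau). \tag{4}$$

Up to $\tau$, this is the matrix bound. The total number of products, $2(k+p)+2$, is independent of $K$, $\gamma$ and $\tau$. The proof is in Appendix A. Its main point is that two products reveal, for all $n$ at once, how far $A$ and $A^*$ can move the first $n$ basis functions. Bounds of this kind are supplied as prior information in infinite-dimensional spectral computations (Colbrook et al., 2019).

The resolution $n$ can be enormous, and a Gaussian input of norm about $\sqrt n$ magnifies errors in the products accordingly. Section 5 shows that no algorithm avoids this difficulty.

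## 4 A greedy Lanczos method

Let $M=AA^*$. For a finite-dimensional subspace $S$, define the residual $R(S)=(I-P_S)MP_S$.

> **Algorithm 2** Greedy block Lanczos
>
> **Input:** $A$, a quasimatrix $\Omega$ with $b$ columns, integers $q\ge1$ and $g\ge0$
> 1. Set $S=\operatorname{range}(A\Omega)$.
> 2. Perform $q$ cycles, each consisting of:
>    - $g$ *greedy steps*, each adding to $S$ a leading left singular function of the current $R(S)$, if $R(S)\ne0$;
>    - one *block step*, adding to $S$ the range of $R(S)$.
> 3. Return $P_SA$ or $[P_SA]_k$.

Adding $r$ orthonormal functions from the range of $R(S)$ lowers the rank of its existing columns by $r$ and creates $r$ new columns. Hence $\operatorname{rank}R(S)\le b$ throughout. Each basis function of $S$ costs two products, so at most $3b+2q(b+g)$ products are used.

For $g=0$, this is the block Krylov method, which takes $2q+2$ rounds of products. Selecting directions by an SVD of the residual is familiar from block linear solvers (Robbé & Sadkane, 2006).

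**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $A$ be a matrix or an HS operator, let $V_1^*\Omega$ have rank $k$, and let $w$ be as in (1). For $q\ge3$, $g=\lfloor b/\log q\rfloor$ and $0<\vartheta\le1$, Algorithm 2 satisfies*
$$\|A-P_SA\|_F^2\le T_k+\Big(\frac{C\log^2q}{q}\Big)^{2q}w,$$
$$\|A-[P_SA]_k\|_F^2\le(1+\vartheta)T_k+\Big(\frac{C\log^2q}{\vartheta q}\Big)^{2q}w.$$

The rate resembles the superlinear convergence of conjugate gradients for compact perturbations of the identity (Winther, 1980). Here it holds uniformly in the rank, the starting block and the singular values.

The proof, in Appendix B, uses a dichotomy. If the residual is often large, then $S$ captures enough energy beyond its first $k$ Ritz values to pay for whatever it has missed. Otherwise the greedy steps create many weak links, and singular functions beyond those links are almost orthogonal to the starting block.

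## 5 Inexact products: The optimal number of samples

A *$\delta$-accurate product* returns, on input $f\in H$, a function within $\delta\|f\|$ of $Af$ or of $A^*f$, as requested. The errors may be adversarial. Algorithms know $K$, use a bounded number of products, and may choose arbitrary inputs by measurable randomized rules. A *round* is a batch of products whose inputs depend only on earlier rounds.

A budget of products, or of rounds, is *sufficient* for $(K,k,\Gamma,\varepsilon)$ if for every $\tau>0$ there are a precision $\delta>0$ and an algorithm within the budget with the following guarantee. Whenever
$$\|A\|_F\le1,\qquad\chi_k\le\Gamma,\qquad\|K_1^{-1}\|\le1/\tau, \tag{5}$$
and the products are $\delta$-accurate, its output $\hat A$ satisfies
$$\|A-\hat A\|_F^2\le(1+\varepsilon)T_k+\tau$$
with probability at least $2/3$. Thus the algorithm may demand any precision, but must fix it before seeing $A$. Let $\mathsf N$ and $\mathsf R$ be the least sufficient numbers of products and of rounds.

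**Theorem 4.** *Fix $0<\varepsilon\le1$ and put $L=\log\Gamma$. As $L\to\infty$, uniformly over $k\ge1$ and trace-class covariances $K$ with $\lambda_k>0$,*
$$\mathsf N=(1+o(1))\,\frac{kL}{\log L},\qquad \mathsf R=\Theta\Big(\frac{L}{\log(2+L/k)}\Big).$$
*The implied constants depend only on $\varepsilon$. Each upper bound is attained by Algorithm 2, with suitable parameters, inputs from $\mathcal{GP}(0,K)$, and an output of rank at most $k$. The lower bounds hold for outputs of any rank, even if $A$ is self-adjoint.*

The proof is in Appendices C and D. We draw three consequences.

- **Precision changes the complexity.** By Theorem 2, the number of exact products does not depend on $\Gamma$. The errors in Theorem 4 are therefore essential.
- **The quality factor matters only through its logarithm.** For example, suppose that $v_1,\dots,v_k$ lie in the span of the first $J$ eigenfunctions of a Jacobi kernel with $\lambda_j=j^{-\nu}$. Then $\chi_k\le J^\nu$, so the exponent $\nu$ changes the guaranteed cost by only a constant factor.
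- **Block methods are not optimal for large rank.** A method that spends at least $k$ products in every round needs $k\mathsf R$ products. For $k\ge L$, this exceeds $\mathsf N$ by a factor of order $\log L$.

## 6 Conclusions

With exact products and a known bound on the coverage, a poor covariance kernel costs two additional products. At any fixed precision, the worst-case cost of a near-best rank $k$ approximation is asymptotically $k\log\Gamma/\log\log\Gamma$, and no other algorithm improves on greedy Lanczos to leading order.

These are worst-case statements. The hard operators occupy a subspace whose dimension grows as $\delta\to0$, so additional knowledge of smoothness can lower the cost. The constant in Theorem 3 is large and has not been optimized, and we have not tested the algorithms numerically. We do not know whether one algorithm can attain both bounds of Theorem 4.

## A Finding the resolution with two products

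**Proof of Theorem 2.** A centered Gaussian vector $x\in H$ with covariance eigenvalues $c_i$ satisfies
$$\mathbb Ee^{-t\|x\|^2}=\prod_i(1+2tc_i)^{-1/2}\le(1+2t\,\mathbb E\|x\|^2)^{-1/2}.$$
If $x$ is not identically zero, Markov's inequality with $1/t=2s^2\mathbb E\|x\|^2$ gives
$$\mathbb P\{\|x\|^2\le s^2\,\mathbb E\|x\|^2\}\le\sqrt e\,s,\qquad s>0. \tag{6}$$

Fix $n\ge1$ and let $m\ge0$ be least with $\|(I-\Pi_m)A\Pi_n\|_F\le\xi$. If $m\ge1$, then $x=(I-\Pi_{m-1})A\omega$ has $\mathbb E\|x\|^2>\xi^2/n^2$. The event $\nu(n)<m$ forces $\|x\|\le\varphi\xi/(6n^3)$, so by (6) its probability is at most $\sqrt e\,\varphi/(6n^2)$. The same argument applies to $A^*$. Summing over $n$, with probability at least $1-\varphi$ we have
$$\|(I-\Pi_{\nu(n)})A\Pi_n\|_F\le\xi,\qquad\|(I-\Pi_{\nu(n)})A^*\Pi_n\|_F\le\xi\qquad\text{for all }n.$$

Assume this event and put $D_i=\Pi_{n_i}-\Pi_{n_{i-1}}$. Since $\sum_i(\|AD_i\|_F^2+\|A^*D_i\|_F^2)\le2$, some $i\le q$ has a term at most $2/q$. For $\Pi=\Pi_{n_i}$,
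$$\|A\Pi-\Pi A\|_F^2=\|(I-\Pi)A\Pi\|_F^2+\|(I-\Pi)A^*\Pi\|_F^2\le2\xi^2+2/q\le4\xi^2.$$
Therefore $Z=A^*A\Pi-\Pi A^*A$ has $\|Z\|_F\le4\xi$.

Let $X=\Pi V_1$. The choice of $n_0$ gives
$$X^*X\succeq\lambda_1^{-1}V_1^*\Pi_{n_0}K\Pi_{n_0}V_1\succeq(\gamma/2)I.$$
Moreover, $A^*AX=X\Sigma_1^2+ZV_1$. The rank $k$ projection $P=XX^\dagger$ thus satisfies
$$\|AP\|_F^2=\operatorname{Tr}(X^\dagger A^*AX)\ge\operatorname{Tr}\Sigma_1^2-4\xi\sqrt{2k/\gamma}\ge\operatorname{Tr}\Sigma_1^2-\tau.$$
For $n=n_q$ we have $P\preceq\Pi_n$. The left side of (3) is then at most $\|A(I-P)\|_F^2\le T_k+\tau$.

Finally, the bound for standard Gaussian inputs (Halko et al., 2011, proof of Thm. 10.5) states that $\mathbb E\|(I-QQ^*)A\Pi_n\|_F^2\le(1+k/(p-1))T_k(A\Pi_n)$. Adding $\|A(I-\Pi_n)\|_F^2$ gives (4). ∎

## B Convergence of the greedy Lanczos method

Let $M_S$ be the compression of $M$ to $S$. Its eigenvalues $\theta_1(S)\ge\theta_2(S)\ge\cdots$, padded with zeros, are the Ritz values. We use the following form of the $\sin\theta$ theorem (Davis & Kahan, 1970): for bounded self-adjoint operators $M_1\succeq(a+t)I$ and $M_2\preceq aI$ with $t>0$,
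$$\|X\|\le\|M_1X-XM_2\|/t. \tag{7}$$

Call $\mu_1\ge\dots\ge\mu_k\ge0$ *$\kappa$-visible* for $(M,S_0)$ if, for each $j$ with $\mu_j>0$, there is a $j$-dimensional subspace of $S_0$ on which
$$\|\mathbf 1_{[\mu_j,\infty)}(M)y\|\ge\|y\|/\kappa.$$

**Lemma 5.** *Let $Y$ and $w$ be as in (1) and let $\kappa>1$. There is a $\kappa$-visible sequence for $(M,\operatorname{range}Y)$ with*
$$\sum_{j\le k}\mu_j\ge\sum_{j\le k}\sigma_j^2-\frac{w}{\kappa^2-1}.$$
*If $0<t\le1$, $M'\succeq0$, and both $\|M'-M\|$ and $\|Y'-Y\|$ are at most $t/(8\kappa)$, then $(\mu_j-t)_+$ is $2\kappa$-visible for $(M',\operatorname{range}Y')$.*

**Proof.** Let $s_i$ be the singular values of $E$. For $a>0$, put
$$m(a)=\#\{j\le k:\sigma_j^2\ge a\}-\#\{i:s_i^2>(\kappa^2-1)a\}.$$
Consider the vectors $c\in\mathbb R^k$ supported on the first index set and orthogonal to the right singular vectors of $E$ indexed by the second. They form a space of dimension at least $m(a)$. On it,
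$$\|\mathbf 1_{[a,\infty)}(M)Yc\|\ge\|\Sigma_1c\|\ge\sqrt a\,\|c\|,\qquad\|Yc\|\le\kappa\|\Sigma_1c\|.$$
Let $\mu_j$ be the largest $a$ with $m(a)\ge j$, or zero if there is none. The maximum exists because $m$ is upper semicontinuous and vanishes for large $a$. This sequence is $\kappa$-visible, and $\sum_j\mu_j\ge\int_0^\infty m(a)\,da$, which is the stated bound.

For the last claim take $a=\mu_j>t$, $y=Yc$ and $y'=Y'c$. Then $\|y-y'\|\le\|y\|/(8\kappa)$. By (7), $\|\mathbf 1_{[a,\infty)}(M)\mathbf 1_{[0,a-t)}(M')\|\le1/(8\kappa)$. Hence
$$\kappa\|\mathbf 1_{[a-t,\infty)}(M')y'\|\ge\tfrac78\|y\|-\tfrac18\|y'\|\ge\tfrac12\|y'\|,$$
and $y'\ne0$ when $c\ne0$. ∎

The next lemma is a propagation estimate in the manner of Lieb & Robinson (1972). It does not involve $\|M\|$.

**Lemma 6.** *Let $P_1\preceq\dots\preceq P_n$ be orthogonal projections with $(I-P_{j+1})MP_j=0$ for $j<n$ and $\|(I-P_j)MP_j\|\le\eta$ for $j\le n$. For $a\in\mathbb R$ and $h>0$, there is a function $f:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,a-h]$ and to $1$ on $[a,\infty)$, such that*
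$$\|(I-P_n)f(M)P_1\|\le(2e\eta/h)^n.$$

**Proof.** Complexify $H$. For a unit vector $y$ in the range of $P_1$, put $z_0(t)=e^{itM}y$ and $z_j=(I-P_j)z_0$. For $j\ge1$ we have $z_j(0)=0$ and
$$z_j'=i(I-P_j)M(I-P_j)z_j+i(I-P_j)MP_jz_{j-1}.$$
The first term generates a unitary group. Duhamel's formula and induction give $\|z_n(t)\|\le(\eta|t|)^n/n!$.

Put $r=2(n+1)/h$. Let $f$ be the distribution function of $a-h/2$ plus a sum of $n+1$ independent uniform variables on $[-1/r,1/r]$. The Fourier transform $\psi$ of $f'$ obeys $|\psi(t)|\le\min\{1,(r/|t|)^{n+1}\}$, and
$$f(x)-f(0)=\frac1{2\pi}\int\psi(t)\,\frac{e^{itx}-1}{it}\,dt.$$
Since $(I-P_n)P_1=0$,
$$\|(I-P_n)f(M)P_1\|\le\frac{\eta^n}{2\pi\,n!}\int|\psi(t)||t|^{n-1}dt\le\frac{(\eta r)^n}{n!}.$$
The claim follows from $(n+1)^n\le e^nn!$. ∎

**Proposition 7.** *Run Algorithm 2 with any $q$ and $g$, and let $\theta_j$ be the final Ritz values. Let $\mu$ be $\kappa$-visible for $(M,\operatorname{range}A\Omega)$, with $\kappa\ge1$. Let $0<\vartheta\le1$, $D>2e$, and let $s\ge1$ be an integer. If*
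$$\Big(\frac D{2e}\Big)^n\ge2\kappa,\qquad\text{where}\quad n=q-s-2-\frac{k}{g+1}\Big(\frac{\log\kappa}{s}+\frac{11D}{\vartheta}\Big), \tag{8}$$
*then $\sum_{j\le k}(\mu_j-\theta_j)\le\vartheta\sum_{j>k}\theta_j$.*

**Proof.** Suppose not, and set $\mu_j=0$ for $j>k$. Then
$$\Delta:=\sum_j(\mu_j-\theta_j)_+>\vartheta\sum_j(\theta_j-\mu_j)_+.$$
Put $h=\Delta/(4k)$ and $\eta=h/D$. Define $\phi(x)=\max\{0,\log(ex/\eta)\}$ and $F(S)=\sum_j\phi(\theta_j(S))$. Let $S_i$ be the space after $i$ cycles, so that $MS_i\subset S_{i+1}$.

*Step 1: the late part of the space has few large Ritz values.* Since $\phi$ is nondecreasing and $(e/\eta)$-Lipschitz,
$$F(S_q)\le\sum_j\phi(\mu_j)+11kD/\vartheta.$$
For $y\in S_0$ we have $M^sy=(M_{S_s})^sy$. Visibility gives $\|M^sy\|\ge\mu_j^s\|y\|/\kappa$ on a $j$-dimensional space when $\mu_j>0$. Thus $\theta_j(S_s)\ge\kappa^{-1/s}\mu_j$, and
$$F(S_s)\ge\sum_j\phi(\mu_j)-(k/s)\log\kappa.$$
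Let $S'=S_q\ominus S_{s+1}$. The compression of $M$ to $S_s\oplus S'$ is block diagonal. Interlacing gives $F(S_s)+F(S')\le F(S_q)$, so
$$F(S')\le k\Big(\frac{\log\kappa}{s}+\frac{11D}{\vartheta}\Big). \tag{9}$$

*Step 2: many cycles contain a weak link.* Among cycles $s+3,\dots,q$, call a cycle *bad* if $\|R(S)\|>\eta$ at the start of each of its $g+1$ steps, and *good* otherwise. List the $\ell$ steps of all bad cycles in chronological order. At step $i$, take a leading singular triple $R(S)x_i=\rho_iy_i$ such that $y_i$ is added to $S$.

The $y_i$ are orthonormal and lie in $S'$. The current residual vanishes on $S_{s+1}$, so $x_i\in S'$ as well. After step $i$, the space contains $Mx_i$. Hence $x_i$ lies in the kernel of every later residual, and for $j>i$ we have $x_j\perp x_i$ and $y_j\perp Mx_i$.

The matrix $(y_j^*Mx_i)$ is therefore triangular with diagonal entries $\rho_i>\eta$. Its singular values are at most those of $M_{S'}$, so $\eta^\ell\le\prod_{j\le\ell}\theta_j(S')$. This gives $\ell\le F(S')$. By (9), at least $n$ cycles are good.

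*Step 3: weak links force convergence.* In each good cycle choose a moment at which $\|R(S)\|\le\eta$, at the start of a step. A block step separates any two such moments. The corresponding projections satisfy the hypotheses of Lemma 6. Let $P$ be the last of them.

Fix $j$ with $a=\mu_j>0$ and take $f$ from Lemma 6. For $y\ne0$ in the $j$-dimensional visible subspace, put $x=f(M)y$. By (8),
$$\|x\|\ge\|y\|/\kappa,\qquad\|(I-P)x\|\le\|y\|/(2\kappa)\le\|x\|/2.$$
Let $Z$ consist of the orthonormal Ritz vectors in the range of $P$ with Ritz values at most $a-h-2\eta$. Their residual has norm at most $\eta$, and $x$ lies in the spectral subspace of $M$ for $[a-h,\infty)$. By (7), $\|Z^*x\|\le\|x\|/2$.

Every such $x$ thus has a nonzero component along the remaining Ritz vectors, so there are at least $j$ of those. By interlacing, $\theta_j\ge\mu_j-h-2\eta$. Summing gives $\Delta\le k(h+2\eta)\le\Delta/2$, a contradiction. ∎

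**Proof of Theorem 3.** Put $D=\vartheta q/\log^2q$. If $D\le C$, both claims follow from (2). We may therefore assume that $D$, and hence $q$, exceeds a large absolute constant. Set
$$s=\lceil\sqrt q\,\rceil,\qquad\kappa_*=\big(D/(4e^{13})\big)^q. \tag{10}$$
We have $k/(g+1)\le\log q$ and $\log\kappa_*\le q\log q$. For large $q$, the number $n$ in (8) is at least $q-12q/\log q$. Since $D\le q$,
$$(D/(2e))^n\ge(D/(2e))^qe^{-12q}\ge2\kappa_*.$$
Lemma 5 and Proposition 7 now give
$$\sum_{j\le k}(\sigma_j^2-\theta_j)\le\vartheta\sum_{j>k}\theta_j+(C/D)^{2q}w.$$
The first claim follows with $\vartheta=1$ from $\|A-P_SA\|_F^2=\|A\|_F^2-\sum_j\theta_j$. The second follows from $\|A-[P_SA]_k\|_F^2=\|A\|_F^2-\sum_{j\le k}\theta_j$ and $\theta_j\le\sigma_j^2$. ∎

## C Upper bounds with inexact products

**Lemma 8.** *Using $\delta$-accurate products with $A$, any algorithm with $N$ products can be run exactly, in the same number of rounds, on some operator $A'$ with $\|A'-A\|_F\le N\delta$.*

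**Proof.** By linearity, we may take the inputs to $A$ to be orthonormal, and likewise the inputs to $A^*$. Start with $A'=A$ and process the answers in order.

Suppose that input $x$ to $A$ returns $y$, and let $\Lambda$ project onto the earlier inputs to $A^*$. Add $(I-\Lambda)(y-Ax)x^*$ to $A'$. This update has norm at most $\delta$ and preserves all earlier products with $A'$ and its adjoint. Earlier updates either vanish on $x$ or have range in that of $\Lambda$. Hence $A'x=\Lambda A'x+(I-\Lambda)y$, which is computable from the answers so far. Products with $A^*$ are treated symmetrically. ∎

For large $k$, the bound on rounds uses a version of the gap-free estimate of Musco & Musco (2015).

**Lemma 9.** *Suppose that $\sigma_k>0$, and let $P$ project onto the range of $Z=M^qY\Sigma_1^{-2q}$. For $0<\vartheta\le1$,*
$$\|A-PA\|_F^2\le(1+3\vartheta)T_k+3w',\qquad w'=(1+\vartheta)^{-2q}w.$$

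**Proof.** Put $a=\sigma_k^2$ and $p_j=\|Pu_j\|^2$. Since $\sum_jp_j=k$,
$$\|A-PA\|_F^2-T_k=\sum_{j\le k}(\sigma_j^2-a)(1-p_j)+\sum_{j>k}(a-\sigma_j^2)p_j.$$
We have $Z=U_1\Sigma_1+M^qE\Sigma_1^{-2q}$ and $Z^*Z\succeq aI$. Comparing $\sigma_ju_j$ with column $j$ of $Z$ shows that the indices with $\sigma_j^2\ge(1+\vartheta)a$ contribute at most $w'$.

Let $\Pi$ project onto the $u_j$ with $\sigma_j^2\le a/(1+\vartheta)$. Over these indices, $a\sum p_j\le\|\Pi Z\|_F^2\le w'$. The other indices $j>k$ contribute at most $\vartheta T_k$. The other indices $j\le k$ contribute at most $\vartheta a\sum_{j>k}p_j\le\vartheta(w'+(1+\vartheta)T_k)$. ∎

**Proof of the upper bounds in Theorem 4.** Draw $b=k+p$ inputs from $\mathcal{GP}(0,K)$, with $p=\lfloor k/\log L\rfloor$.

*The starting block.* We condition on $\Omega_1$ as in Persson et al. (2024). Write $\Omega_1=K_1^{1/2}G$ with $G$ standard Gaussian, and $U_2\Sigma_2V_2^*\Omega=B\Omega_1+\Xi$. Here $B$ is deterministic, and the columns of $\Xi$ are independent copies of a centered Gaussian vector $z$, independent of $\Omega_1$. Since $\operatorname{Tr}(BK_1B^*)+\mathbb E\|z\|^2=\operatorname{Tr}(\Sigma_2^2V_2^*KV_2)$,
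$$\mathbb E[w\mid\Omega_1]=\|B\|_F^2+\mathbb E\|z\|^2\,\|\Omega_1^\dagger\|_F^2\le\Gamma T_k\max\{1,\|G^\dagger\|_F^2\}.$$

The variable $\|G^\dagger\|_F^2$ is a sum of $k$ reciprocals of chi-squared variables with $p+1$ degrees of freedom. If $p\ge2$, its mean is $k/(p-1)\le3\log L$. If $p\le1$, then $k<2\log L$, and a union bound shows that it exceeds $L$ with probability at most $k^{3/2}L^{-1/2}$. Thus, with probability $1-o(1)$ uniformly in $k$ and $K$,
$$w\le L^2e^LT_k,\qquad\|\Omega\Omega_1^\dagger\|^2\le L^2b\operatorname{Tr}(K)/\tau.$$
Assume this event and run Algorithm 2 through Lemma 8. As $\delta\to0$, the operators $M'=A'A'^*$ and $Y'=A'\Omega\Omega_1^\dagger$ tend to $M$ and $Y$, uniformly over the class (5).

Put $\vartheta=\varepsilon/6$ and $t=\min\{1,\tau/(4k)\}$. Suppose that (8) holds with $2\kappa$ in place of $\kappa$. For small $\delta$, the second part of Lemma 5 and Proposition 7 give
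$$\|A'-[P_SA']_k\|_F^2\le\|A'\|_F^2-\sum_{j\le k}\sigma_j^2+\frac{w}{\kappa^2-1}+kt+\vartheta T_k(A').$$
After decreasing $\delta$ further, the output $\hat A=[P_SA']_k$ satisfies
$$\|A-\hat A\|_F^2\le(1+\vartheta)T_k+\frac{w}{\kappa^2-1}+\tau. \tag{11}$$

*Products.* Fix $\zeta>0$. Take $q=\lceil(1+\zeta)L/(2\log L)\rceil$, $g=\lfloor b/\log q\rfloor$, and $2\kappa=\kappa_*$ from (10). Then $\kappa^2=e^{(1+\zeta+o(1))L}$, so (11) gives the required accuracy for large $L$. The number of products is at most
$$3b+2q(b+g)=(1+\zeta+o(1))\,kL/\log L.$$

*Rounds.* Take $g=0$. Suppose first that $x=L/k$ exceeds a large constant depending on $\varepsilon$. Set
$$q=\lceil32L/\log x\rceil,\qquad s=\lceil q/4\rceil,\qquad D=\vartheta q/(44k),\qquad2\kappa=e^{3L}.$$
Then $n\ge q/2-3-12kL/q\ge q/4$ and $D/(2e)\ge\sqrt x$. Hence $(D/(2e))^n\ge e^{4L}\ge4\kappa$, and (11) applies.

For the remaining $x$, it suffices to use $O(L)$ rounds. Let $k'$ count the indices $j\le k$ with $\sigma_j^2\ge t$, so that $T_{k'}\le T_k+kt$. If $k'=0$, then $\|A\|_F^2\le T_k+kt$ and the claim is immediate. Otherwise apply Lemma 9 at rank $k'$ to the first $k'$ columns of $Y$, which have the form (1) with no larger $w$. Take $q=\lceil2L/\log(1+\vartheta)\rceil$.

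Since $Z^*Z\succeq tI$, the projection onto the perturbed quasimatrix $Z'$, built from $M'$ and $Y'$, tends uniformly to $P$ as $\delta\to0$. The range of $Z'$ lies in $S$ and has dimension at most $k$. The required bound follows for large $L$ and small $\delta$. ∎

## D Lower bounds with inexact products

Let $B$ be a symmetric $n\times n$ matrix and let $X_0\subset\mathbb R^n$ have dimension $k$. A *span algorithm* maintains a subspace $X$, initially $X_0$. In each round it applies $B$ to vectors of $X$, chosen deterministically from earlier answers, and adds the results to $X$. We reduce to such algorithms by a random embedding, a device from oracle lower bounds in optimization (Woodworth & Srebro, 2016).

**Lemma 10.** *Let $B$ be random, let $X_0$ be fixed, and let $c>0$. Suppose that for every span algorithm within a given budget, with probability at least $0.9$,*
$$\|B\|_F\le1,\qquad V_1^*P_{X_0}V_1\succeq I/\Gamma,\qquad\|B(I-P_X)\|_F^2\ge2T_k(B)+c. \tag{12}$$
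*Here $V_1$ refers to $B$ and $X$ is the final subspace. Then the budget is not sufficient for any $K$ with $\lambda_k>0$ and any $\varepsilon\le1$.*

**Proof.** Let $\psi_j$ be orthonormal eigenfunctions of $K$ for the $\lambda_j$. Since $\lambda_i\ge\lambda_k\ge\lambda_{k+i}$ for $i\le k$, there are unit vectors $x_i\in\operatorname{span}(\psi_i,\psi_{k+i})$ with $x_i^*Kx_i=\lambda_k$.

Let $W:\mathbb R^n\to H$ map a fixed orthonormal basis of $X_0$ to the $x_i$. On $X_0^\perp$, let it be a uniformly random isometry into $\operatorname{span}(\psi_{2k+1},\dots,\psi_{2k+m})$, independent of $B$. Then
$$\lambda_kP_{X_0}\preceq W^*KW\preceq\lambda_kI.$$
Under (12), the operator $A=WBW^*$ therefore satisfies (5) with $\tau=\min\{c/3,\lambda_k/\Gamma\}$.

Fix an algorithm and a precision $\delta>0$ for this $\tau$. Answer an input $f$ by $WBP_XW^*f$, and add $BP_XW^*f$ to $X$ at the end of the round. Given $W$ and the random seed, this is a span algorithm for $B$. So (12) holds with probability at least $0.9$.

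Now condition on $B$, the seed, and the part of $W$ exposed so far, namely $W|_X$. These determine all previous answers. By induction and rotation invariance, $W|_{X^\perp}$ is a uniformly random isometry into a space of dimension at least $m-n$. For the next input $f$, and for the final output $\hat A$,
$$\mathbb E\|(I-P_X)W^*f\|^2\le\frac{n\|f\|^2}{m-n},\qquad\mathbb E\|\hat AW(I-P_X)\|_F^2\le\frac{n\|\hat A\|_F^2}{m-n}.$$
As $m\to\infty$, the probability that $\|B\|_F\le1$ and some answer fails to be $\delta$-accurate tends to zero. Switching to exact answers at the first such failure gives a valid oracle.

Assume (12). If $\|\hat A\|_F>2$, the error exceeds $1\ge\|B(I-P_X)\|_F$. Otherwise,
$$\|A-\hat A\|_F\ge\|B(I-P_X)\|_F-\|\hat AW(I-P_X)\|_F,$$
and the last term tends to zero in probability. For large $m$, with probability at least $0.8$, the operator satisfies (5) and the squared error is at least $2T_k+c/2$. By averaging, the algorithm violates its guarantee for some fixed $A$. ∎

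In both constructions below, we divide $B$ by a deterministic constant at the end to obtain $\|B\|_F\le1$.

**Proof of the lower bound on products.** We use a determinant as a potential, as Simchowitz et al. (2018) do for a spiked Wigner model. Fix $0<\zeta<1$ and set
$$N=\lfloor(1-\zeta)kL/\log L\rfloor,\qquad d=2(k+N),\qquad\alpha^2=2/\Gamma.$$
Let $G$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/d$. Then $\|G\|\le3$ with probability $1-o(1)$. Regard $\mathbb R^k$ as a subspace of $\mathbb R^d$, and take
$$B=\sqrt L\,I_k\oplus G,\qquad X_0=\{(\alpha z,z):z\in\mathbb R^k\}.$$
When $\|G\|\le3<\sqrt L$, the dominant subspace is the first summand. In that case $V_1^*P_{X_0}V_1=\frac{\alpha^2}{1+\alpha^2}I\succeq I/\Gamma$ and $T_k(B)\le9d$.

We show inductively that $X=\{(\Phi z,z):z\in\mathcal T\}$ for a subspace $\mathcal T\subset\mathbb R^d$ and a linear map $\Phi:\mathcal T\to\mathbb R^k$. Let $\mathcal Q\subset\mathcal T$ be spanned by the second components of earlier inputs. By linearity, we may take the next input to be $(\Phi z,z)$ with $z\in\mathcal T\ominus\mathcal Q$ a unit vector.

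Write $Gz=y+\rho u$, where $y\in\mathcal T$, $\rho\ge0$, and $u\perp\mathcal T$ is a unit vector. The past depends on $G$ only through $G|_{\mathcal Q}$. By rotation invariance, $\rho u$ is conditionally $\mathcal N(0,P_{\mathcal T^\perp}/d)$. Since $\dim\mathcal T^\perp\ge d/2$, we have $\rho\ge1/2$ except with probability $e^{-d/32}$. This holds at all $N$ steps with probability $1-o(1)$.

The answer $(\sqrt L\,\Phi z,Gz)$ extends $\Phi$ to $u$ by
$$\Phi u=\Phi v,\qquad v=(\sqrt L\,z-y)/\rho\in\mathcal T,\qquad\|v\|\le4\sqrt L.$$
Thus $\Phi\Phi^*$ is replaced by $\Phi(I+vv^*)\Phi^*$, and its determinant grows by a factor at most $1+\|v\|^2\le17L$. At the end,
$$\Phi\Phi^*\succeq\alpha^2I,\qquad\det(\Phi\Phi^*)\le\alpha^{2k}(17L)^N.$$
For large $L$, the number of eigenvalues of $\Phi\Phi^*$ exceeding $1$ is therefore at most
$$\frac{N\log(17L)}{L-\log2}\le(1-\zeta/2)k.$$
It follows that
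$$\|B(I-P_X)\|_F^2\ge L\operatorname{Tr}\big((I+\Phi\Phi^*)^{-1}\big)\ge\zeta kL/4.$$
Since $T_k(B)=O(kL/\log L)$, Lemma 10 gives $\mathsf N>N$ for large $L$, uniformly in $k$. ∎

**Proof of the lower bound on rounds.** For integers $1\le\ell\le r$, put
$$n=\ell+r,\qquad\rho^2=\frac{\ell}{4n},\qquad\alpha^2=\frac{(\rho/4)^{2n}}{4\ell}.$$
Give mass $1/n$ to each Chebyshev node $\rho\cos((2i-1)\pi/(2n))$, $1\le i\le n$, and mass $\alpha^2$ to each point $x_j=1+j/\ell$, $1\le j\le\ell$. Let $B$ be multiplication by $x$ on the resulting $L^2$ space, and let $X_0$ consist of the polynomials of degree less than $\ell$.

The dominant $\ell$-dimensional subspace consists of the functions supported on the $x_j$. Write $P$ for its projection and $\|p\|_0=\|(I-P)p\|$. We have $T_\ell(B)\le n\rho^2=\ell/4$.

After $r$ rounds, $X$ contains only polynomials $p$ of degree less than $n$. Expand $p$ in Chebyshev polynomials of $x/\rho$. Discrete orthogonality and the Cauchy–Schwarz inequality give
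$$p(x_j)^2\le2\sum_{i<n}(4/\rho)^{2i}\,\|p\|_0^2\le(4/\rho)^{2n}\|p\|_0^2.$$
Hence $\|Pp\|^2\le\|p\|^2/4$ on $X$, and
$$\|B(I-P_X)\|_F^2\ge3\ell/4\ge2T_\ell(B)+\ell/4.$$

For $p\in X_0$, Lagrange interpolation at the $x_j$ gives
$$\|p\|_0\le\max_{[-1,1]}|p|\le\frac{(6\ell)^{\ell-1}}{(\ell-1)!}\max_j|p(x_j)|\le\frac{(6e)^\ell}{\alpha}\|Pp\|.$$
Since $\dim X_0=\ell$, there is an absolute constant $C$ such that
$$V_1^*P_{X_0}V_1\succeq\big(1+(6e)^{2\ell}/\alpha^2\big)^{-1}I\succeq e^{-Cr\log(2+r/\ell)}I.$$

If $k\le r$, use this construction with $\ell=k$. If $k>r$, write $k$ as a sum of integers between $r/3$ and $r$, and take the direct sum of the corresponding constructions. Then $X$ lies in the direct sum of the polynomial spaces, so the error estimates add.

In either case, $V_1^*P_{X_0}V_1\succeq e^{-C'r\log(2+r/k)}I$ for an absolute constant $C'$. This is at least $I/\Gamma$ when $r=\lfloor c'L/\log(2+L/k)\rfloor$ and $c'>0$ is a small absolute constant. Lemma 10 gives $\mathsf R>r$, which completes the proof of Theorem 4. ∎
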